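# State constrained optimal control problems with unbounded optimal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed $L_2$-control of strongly elliptic second order systems with constant coefficients, under a smooth lower bound on one component of the state. Up to space dimension six, optimal states are locally Hölder continuous. In every dimension $n\ge7$ we construct a system and an $L_2$-target whose optimal state is unbounded outside the observation region, although the bound is constant and a Slater point exists. For $n\ge13$, two equations and $C^\infty$ data suffice. The latter result rests on an explicit unbounded solution of the obstacle problem for a scalar fourth order elliptic operator with constant coefficients.

**AMS MSC 2020:** 49N60, 49K20, 35J86

**Keywords:** optimal control, state constraints, obstacle problem, singular solutions

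## 1 Introduction

The classical multiplier theory for pointwise state constraints [3] requires all controls to produce continuous states. Schiela [16] removed this requirement: it suffices that a dense subspace of controls does so and contains a Slater point. His theory is designed to admit discontinuous and unbounded optimal states, but it leaves open whether these occur for regular data. Optimal states are often much smoother than feasible ones. For distributed control of the Poisson equation with smooth data, Frehse's theory [7, 8] gives locally bounded second derivatives in every dimension.

We settle this question in the interior of the domain for distributed control of strongly elliptic systems with constant coefficients. Feasible states lie in $H^2$ and may be unbounded from dimension four on. We show that optimal states remain continuous up to dimension six, and that from dimension seven on a single constant bound can make them unbounded.

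We also show that Frehse's theorem does not extend from $\Delta^2$ to general scalar operators of order four. On $\mathbb R^4\times\mathbb R^9$ the unbounded function
$$\frac{(|z|^2-|x|^2)_+^3}{|z|^7}$$
solves the obstacle problem with zero obstacle for the elliptic operator $5\Delta_x^2-12\Delta_x\Delta_z+8\Delta_z^2$.

Most of the work is needed to reach dimension seven. We first construct a nonnegative homogeneous function and a nonnegative measure on its zero set whose Fourier transforms have a smooth positive quotient. A perturbation argument then turns this quotient into a symbol generated by an elliptic system.

## 2 A Class of Optimal Control Problems

Let $\Omega\subset\mathbb R^n$ be a bounded $C^\infty$ domain and let $\Omega_d\subset\Omega$ be measurable, possibly empty. For $\mathbb R^N$-valued $u\in L_2(\Omega)$ and $y\in H^2(\Omega)\cap H^1_0(\Omega)$ consider
$$\min\ \tfrac12\|y-y_d\|_{L_2(\Omega_d)}^2+\tfrac12\|u\|_{L_2(\Omega)}^2\quad\text{s.t.}\quad Ay=u,\quad y_1\ge\psi\ \text{ a.e. in }\Omega. \tag{P}$$
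The following assumption is in force throughout.

**Assumption 2.1.**

(i) $A=-\sum_{a,b}A^{ab}\partial_a\partial_b$ has constant real $N\times N$ coefficients, and $\sum A^{ab}v_b\cdot v_a\ge c\sum|v_a|^2$ for all $v_1,\dots,v_n\in\mathbb R^N$, with $c>0$.

(ii) $y_d\in L_2(\Omega_d)$, $\psi\in C^\infty(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$.

By (i), $A:H^2\cap H_0^1\to L_2$ is an isomorphism. By (ii), a large multiple of a cutoff function is a smooth Slater point. Hence (P) has a unique optimal state $y_{opt}$. Among the feasible states it is characterized by
$$\int_\Omega Ay_{opt}\cdot A(y-y_{opt})+\int_{\Omega_d}(y_{opt}-y_d)\cdot(y-y_{opt})\ge0\quad\text{for all feasible }y. \tag{1}$$

**Definition 2.2.** A function $Y\in H^2_{loc}(\mathbb R^n;\mathbb R^N)$ with $Y_1\ge0$ is a *local solution* for $A$ if $\int AY\cdot A\varphi\ge0$ for all compactly supported $\varphi\in H^2$ with $Y_1+\varphi_1\ge0$.

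## 3 Main results

### 3.1 The critical dimension

**Theorem 3.1.** *The optimal state of* (P) *belongs to $H^3_{loc}(\Omega)$. If $n\le6$, it is locally Hölder continuous.*

The $H^3$ estimate follows Frehse [7] and covers $n\le5$. For $n=6$ we add Widman's hole filling argument [21]. Our main result is that six is optimal.

**Theorem 3.2.** *Let $n\ge7$ and $-\frac16<\kappa<0$. There are $N$, an operator $A$ satisfying Assumption 2.1(i), and a local solution $Y$ that is homogeneous of degree $\kappa$, with $Y_1\not\equiv0$.*

*Let further $B\Subset\Omega$ be a ball centred at $0$, let $\Omega_d\supset\Omega\setminus B$, and let $\psi=-1$. Then there is $y_d\in L_2(\Omega_d)$ such that $y_{opt}=Y-e_1$ in $B$. In particular, the constrained component of $y_{opt}$ is unbounded in $B$.*

For $\Omega_d=\Omega\setminus B$, the only datum acting in $B$ is the constant bound.

### 3.2 Scalar operators and smooth data

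**Theorem 3.3.** *Let $k>m\ge1$ be integers. On $\mathbb R^k\times\mathbb R^{m+6}\ni(x,z)$ put*
$$L=m(m+2)\Delta_x^2-2m(k+2)\Delta_x\Delta_z+k(k+2)\Delta_z^2,\qquad Y=\frac{(|z|^2-|x|^2)_+^3}{|z|^{m+4}}.$$
*Then the symbol of $L$ is positive off the origin, $Y\in H^2_{loc}$, and $\langle LY,\varphi\rangle\ge0$ for all compactly supported $\varphi\in H^2$ with $Y+\varphi\ge0$.*

The function $Y$ is homogeneous of degree $2-m$. Taking $m=1,2,3$ gives solutions that are not $C^1$ for $n\ge9$, discontinuous for $n\ge11$, and unbounded for $n\ge13$.

**Theorem 3.4.** *For $n\ge13$ there is an operator $A$ with $N=2$ that has the following property. For every $\Omega$ and every compact nowhere dense set $E\subset\Omega$ there is $\psi\in C^\infty(\overline\Omega)$, negative on $\partial\Omega$, such that the optimal state of* (P) *with $\Omega_d=\emptyset$ is essentially unbounded in every neighbourhood of every point of $E$.*

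Since $E$ may have almost full measure, partial regularity fails as well.

## 4 Proof of the main results

Section 4.1 contains the proof of Theorem 3.1, Sections 4.2–4.6 that of Theorem 3.2, and Section 4.7 the remaining proofs. The tools from harmonic analysis are collected in the appendix.

### 4.1 Continuity up to dimension six

By (1), the following lemma applies to $v=y_{opt}-\psi e_1$ and yields Theorem 3.1.

**Lemma 4.1.** *Let $O\subset\mathbb R^n$ be open, $F\in L_2(O)$, $v\in H^2(O)$ and $v_1\ge0$. Suppose that $\int Av\cdot A\varphi\ge\int F\cdot\varphi$ for all compactly supported $\varphi\in H^2(O)$ with $v_1+\varphi_1\ge0$. Then $v\in H^3_{loc}(O)$, and $v$ is locally Hölder continuous if $n\le6$.*

*Proof.* Let $B_{3r}\subset O$ be a ball with centre $X_0$. Let $\zeta$ be the square of a standard cutoff function between $B_r$ and $B_{2r}$, so that $|\nabla\zeta|^2\le Cr^{-2}\zeta$. Let $d=D_hv$ be a difference quotient. For small $\varepsilon>0$, the function $v+\varepsilon D_{-h}(\zeta^2d)$ is pointwise a convex combination of $v$ and two of its translates. Hence
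$$\int Ad\cdot A(\zeta^2d)\le\|F\|\,\|\nabla(\zeta^2d)\|\le Cr\|F\|\,\|\nabla^2(\zeta d)\|.$$
Write $\zeta Ad=A(\zeta d)+R_1$ and $A(\zeta^2d)=\zeta(A(\zeta d)+R_2)$. The $R_i$ vanish outside $B_{2r}\setminus B_r$ and are bounded by $C(r^{-1}|\nabla d|+r^{-2}|d|)$. Plancherel's theorem gives $\|\nabla^2(\zeta d)\|\le C\|A(\zeta d)\|$. Letting $h\to0$, we obtain $v\in H^3_{loc}$ and
$$\|\nabla^2(\zeta\nabla v)\|^2\le C\int_{B_{2r}\setminus B_r}\big(r^{-2}|\nabla^2v|^2+r^{-4}|\nabla v|^2\big)+Cr^2\|F\|^2. \tag{2}$$
For $n\le5$ the Sobolev embedding completes the proof.

For $n=6$ put
$$\Psi(r)=\int_{B_r}\frac{|\nabla^2v|^2}{|X-X_0|^2}+\frac{|\nabla v|^2}{|X-X_0|^4}.$$
By the Hardy–Rellich inequalities, $\Psi(r)$ is bounded by a multiple of the left hand side of (2). Thus $\Psi(r)\le C(\Psi(2r)-\Psi(r))+Cr^2$, that is, $\Psi(r)\le\frac C{C+1}\Psi(2r)+r^2$. Iteration gives $\Psi(r)\le Cr^{2\gamma}$ for some $\gamma\in(0,1)$, locally uniformly in $X_0$. Hence $\int_{B_r}|\nabla v|^2\le Cr^{4+2\gamma}$, and Morrey's lemma applies. □

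### 4.2 Superpositions of plane waves

Until the end of Section 4.5 we work in $\mathbb R^7=\mathbb R^4\times\mathbb R^3$, with points $X=(x,z)$ and frequencies $\Xi=(\xi,\eta)$. We fix $\kappa\in(-\frac16,0)$ and put
$$\delta=\kappa+\tfrac12,\qquad p=|x|,\qquad q=|z|,\qquad\Sigma=\{p=q\}.$$
The spheres $S^3\ni\omega$ and $S^2\ni\theta$ carry their probability measures. All densities on $S^2$ will be even.

For $b>0$, $a\in L_\infty(S^2)$ and $g\in C_c^\infty((0,\infty)\times S^2)$ define
$$w[b,a](X)=\iint|b\,x\cdot\omega+z\cdot\theta|^\kappa a(\theta)\,d\omega\,d\theta,\qquad\mathcal Wg=\int_0^\infty w[b,g(b,\cdot)]\,db.$$
These functions are homogeneous of degree $\kappa$ and radial in $x$. Formula (A.2) and the coordinates $\Xi=t(b\omega,\theta)$ show that
$$\widehat{\mathcal Wg}(b\omega,\theta)=c\,b^{-3}g(b,\theta),\qquad c>0. \tag{3}$$

For functions $y$ with this homogeneity and symmetry let
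$$\|y\|_*=\|y\|_{C(S^6)}+\|y\|_{C^2(\{1/2\le p,q\le2\})},\qquad Ty=(y,\partial_py)\big|_{p=q=1}.$$
We call $y$ a *profile* if $Ty=0$, $\partial_p^2y>0$ on $\Sigma\setminus\{0\}$, and $y>0$ off $\Sigma$. By Taylor's formula, the profiles form a $\|\cdot\|_*$-open subset of $\ker T$.

**Lemma 4.2.** *We have $\|w[b,a]\|_*\le C\|a\|_\infty$, locally uniformly in $b>0$. If $b_i\to b>0$ and $a_i\to a$ weakly-$*$ in $L_\infty$, then $\|w[b_i,a_i]-w[b,a]\|_*\to0$.*

*Proof.* For $X\in S^6$ the kernels $|bx\cdot\omega+z\cdot\theta|^\kappa$ are bounded in $L_2(S^3\times S^2)$. For $x,z\ne0$, integration in $\omega$ leaves the kernel $(bp)^\kappa G_\kappa(z\cdot\theta/(bp))$, with $G_\kappa$ from Lemma A.2. That lemma gives $G_\kappa\in W^{2,3/2}_{loc}(\mathbb R)$. Since $z\cdot\theta$ is uniformly distributed on $[-q,q]$, the $X$-derivatives of this kernel up to order two are locally bounded in $L_{3/2}(S^2)$.

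By Vitali's theorem, all these kernels depend continuously on $(b,X)$ as elements of $L_1$. Both assertions follow, since weak-$*$ convergence of a sequence is uniform on compact subsets of $L_1$. □

The first step is a profile whose Fourier transform is nonnegative except on $\Sigma$.

**Lemma 4.3.** *There are nonnegative $g_1,g_2\in C_c^\infty((0,\infty)\setminus\{1\})$, independent of $\theta$, such that $\mathcal Wg_1+\mathcal Wg_2-w[1,1]$ is a profile and $T\mathcal Wg_1,T\mathcal Wg_2$ form a basis of $\mathbb R^2$.*

*Proof.* Regard $w=w[1,1]$ as a function of $(p,q)$. In the notation of Lemma A.1, $w=cI_{4,3}^{-\kappa}$ with $c>0$. By (A.3), $w$ is smooth for $p\ne q$, including the axes. For $p,q>0$, differentiation under the integral and Lemma A.1 give
$$w_p=-\tfrac{cp}4I_{6,3}^{2-\kappa}<0,\qquad w_q=-\tfrac{cq}3I_{4,5}^{2-\kappa}<0,\qquad w_{pq}=\tfrac{cpq}{12}I_{6,5}^{4-\kappa}>0.$$

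Put $y=\alpha p^\kappa+\beta q^\kappa-w$, where $\alpha=w_p(1,1)/\kappa>0$ and $\beta=w_q(1,1)/\kappa>0$. On the diagonal $\nabla y=0$, and so $y=0$ by Euler's identity. Since $y_{pq}<0$, the derivative $y_p$ has the sign of $p-q$. Hence $y>0$ off the diagonal, and $y_{pp}=-y_{pq}>0$ on it.

Replace $p^\kappa$ by $w(p,\varepsilon q)/w(1,0)$ and $q^\kappa$ by $w(\varepsilon p,q)/w(0,1)$. These are positive multiples of $w[1/\varepsilon,1]$ and $w[\varepsilon,1]$, and they converge to $p^\kappa$ and $q^\kappa$ in $C^2_{loc}((0,\infty)^2)$. As $Tp^\kappa$ and $Tq^\kappa$ are independent, a small change of $\alpha,\beta$ restores $Ty=0$. On the unit circle the two new functions are bounded below by $c(p+\varepsilon)^\kappa$ and $c(q+\varepsilon)^\kappa$, whereas $w$ is bounded. This gives $y>0$ in a fixed neighbourhood of the axes, so $y$ is a profile for small $\varepsilon$.

Finally, replace the point masses at $b=\varepsilon$ and $b=1/\varepsilon$ by narrow bumps and adjust $\alpha,\beta$ once more. By Lemma 4.2 the result is still a profile. □

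### 4.3 Construction of the multiplier

For $f\in C^\infty(S^2)$ define a measure on $\Sigma$, homogeneous of degree $\kappa-4$, by
$$\langle\mu_f,\varphi\rangle=\int_0^\infty t^{\kappa+2}\iint\varphi(t\omega,t\theta)f(\theta)\,d\omega\,d\theta\,dt.$$
Let $G=G_{-1-\kappa}$, and let $\bar f_\theta(s)$ be the mean of $f$ over the circle $\{\vartheta:\vartheta\cdot\theta=s\}$. By (A.2), for $b\ne1$,
$$\Phi_f(b,\theta):=\hat\mu_f(b\omega,\theta)=-c\,b^{-3-\kappa}\int_{-1}^1G''(s/b)\,\bar f_\theta(s)\,ds,\qquad c>0. \tag{4}$$
The integral is understood in the sense of distributions at $s=\pm b$. Thus $\Phi_f$ is smooth for $b\ne1$, and the map $f\mapsto\Phi_f$ is continuous in $C^\infty$ and commutes with rotations. Lemma A.1 gives $\Phi_1(b)=I^{3+\kappa}_{4,3}(b,1)>0$.

By Lemma A.2,
$$|G'(\tau)|\le C\big||\tau|-1\big|^{-\delta},\qquad|G''(\tau)|\le C\big||\tau|-1\big|^{-1-\delta}.$$
Insert a cutoff function at distance $d$ from $\pm b$ in (4) and integrate the inner part by parts. For $0<d\le|1-b|/2$ this gives, locally uniformly in $b>0$,
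$$|\Phi_f(b,\theta)|\le C\big(d^{-\delta}\|\bar f_\theta\|_\infty+d^{1-\delta}\|\bar f_\theta'\|_\infty\big). \tag{5}$$
The divergence theorem on spherical caps shows that $\|\bar f'_\theta\|_\infty\le\|\Delta f\|_\infty$.

Since $\Phi_1>0$, the measure $\mu_1$ cannot account for the negative term in Lemma 4.3. We therefore break the symmetry.

**Lemma 4.4.** *Let $J\subset(0,\infty)\setminus\{1\}$ be compact. For small $r>0$ there are an even polynomial $f>0$ and a smooth even function $a_r\ge0$ on $S^2$ such that:*

(i) *$\Phi_f>0$ on $J\times S^2$, and $\Phi_f(1-r^2,\cdot)<0$ on $\operatorname{supp}a_r$;*

(ii) *$\int a_r=1$, $\|a_r\|_\infty+r\|\nabla a_r\|_\infty\le C$, and $a_r\to1$ weakly-$*$ as $r\to0$.*

*Proof.* Take a maximal $20r$-separated set $\{\theta_i^+\}$ in $S^2/\pm$, with Voronoi cells $E_i$. Choose points $\theta_i^-$ at distance $5r$ from $\theta_i^+$. The double caps $\{|\vartheta\cdot\theta_i^\pm|>1-2r^2\}$ are pairwise disjoint. For $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le\frac12$ and signs $\epsilon_i$, put
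$$\beta_i^\pm(\vartheta)=\phi\Big(\frac{1-|\vartheta\cdot\theta_i^\pm|}{r^2}\Big),\qquad f=1+\sum_i\epsilon_i(\beta_i^+-\beta_i^-)\ge\tfrac12.$$

**Step 1: negativity near $\Sigma$.** Of the two bumps $\beta_i^\pm$, let $\beta_i$ be the one that enters $f$ with a plus sign, and let $\theta_i$ be its centre. Evaluate (4) at $b=1-r^2$ and $\theta=\theta_i$. By (5) and the bound on $G''$, the constant and all other bumps together contribute at most $Cr^{-2\delta}$, with $C$ independent of $\phi$. On the support of $\beta_i$ we have $|s|>b$, so the lower bound of Lemma A.2 applies. It yields
$$\Phi_f(1-r^2,\theta_i)\le r^{-2\delta}\Big(C-c\int_0^1\phi(t)(1-t)^{-1-\delta}\,dt\Big).$$
The weight is not integrable. We can therefore fix $\phi$, independently of $r$ and of the signs, so that the bracket is at most $-1$.

Apply (5) with $d=r^2/2$ to the rotational derivatives of $f$. This gives $|\nabla_\theta\Phi_f(1-r^2,\cdot)|\le Cr^{-1-2\delta}$. Hence $\Phi_f(1-r^2,\cdot)<0$ on closed caps of radius $cr$ about $\pm\theta_i$. On each such pair of caps place a standard even bump of total mass $|E_i|$. The sum $a_r$ of these bumps satisfies (ii).

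**Step 2: positivity on $J$.** Fix $(b,\theta)\in J\times S^2$. Let $d_i^\pm$ be the distance of $\theta_i^\pm$ from the circles $\{|\vartheta\cdot\theta|=b\}$, with $d_i^\pm=1$ if $b>1$. We claim that
$$|\Phi_{\beta_i^\pm}(b,\theta)|\le Cr^2(r+d_i^\pm)^{-1-\delta}.$$
For $d_i^\pm\ge5r$ this follows from the bound on $G''$, because the support of the bump has area $O(r^2)$. Otherwise the circular means of the bump are $O(r)$ and their derivatives are $O(1)$, so (5) with $d=r$ applies.

Every interval of length $r$ contains at most $C/r$ of the numbers $d_i^\pm$. Therefore
$$\sum_{i,\pm}|\Phi_{\beta_i^\pm}(b,\theta)|^2\le Cr^{1-2\delta}=Cr^{2|\kappa|}.$$
Choose the signs independently and uniformly at random, and let $c_0=\min_J\Phi_1$. By Hoeffding's inequality, the event $|\Phi_f-\Phi_1|(b,\theta)>c_0/2$ has probability at most $2\exp(-cr^{-2|\kappa|})$. The gradient of $\Phi_f$ near $J\times S^2$ is bounded by a fixed power of $1/r$. A union bound over a net with polynomially many points thus yields signs for which $\Phi_f>0$ on $J\times S^2$.

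The conditions in (i) and $f>0$ are open in $C^\infty$, so we may replace $f$ by an even polynomial. □

### 4.4 Restoring the contact condition

We shall replace $w[1,1]$ in Lemma 4.3 by a smoothed version of $w[1-r^2,a_r]$. This violates $Ty=0$ in infinitely many spherical harmonics. We now show that the defect can be removed exactly by a small correction away from $\Sigma$.

If $a$ is a spherical harmonic of even degree $j$, the Funk–Hecke formula gives
$$w[b,a]=q^\kappa W_j(bp/q)\,a(z/q),\qquad Tw[b,a]=\mathbf W_j(b)\,a,\qquad\mathbf W_j=(W_j,bW_j').$$
Here $W_j\in C[0,\infty)\cap C^2(0,\infty)$. With the Legendre polynomial $P_j$,
$$W_j(0)=\int_0^1s^\kappa P_j(s)\,ds=\frac{\kappa(\kappa-2)\cdots(\kappa-j+2)}{(\kappa+1)(\kappa+3)\cdots(\kappa+j+1)}\ne0.$$
The function $w[1,a]$ is annihilated by $\Delta_x-\Delta_z$. With $\lambda=\lambda_j=\sqrt{j(j+1)}$ and $\tilde\lambda^2=\lambda^2-\kappa(\kappa+1)>0$, this reads
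$$(1-b^2)W_j''+\big(\tfrac3b+2\kappa b\big)W_j'+\tilde\lambda^2W_j=0. \tag{6}$$

**Lemma 4.5.** *Let $J_0=[\cos1,\cos\frac12]$.*

(i) *For each even $j$, the vectors $\int h\,\mathbf W_j\,db$, with $h$ smooth and supported in $J_0$, fill $\mathbb R^2$.*

(ii) *Let $a_r$ be as in Lemma 4.4, and let $\chi_r\in C_c^\infty(1-2r^2,1)$ be probability densities. There are smooth $h_r$, supported in $J_0\times S^2$, such that*
$$T\mathcal Wh_r=T\mathcal W\big(\chi_r(a_r-1)\big),\qquad\lim_{r\to0}\int\max_\theta|h_r(b,\theta)|\,db=0.$$

*Proof.* If (i) fails, then $W_j$ and $bW_j'$ are linearly dependent on $J_0$, and by analyticity on $(0,1)$. Thus $W_j$ is a multiple of a power of $b$. Since $W_j(0)\ne0$, it is a nonzero constant, contrary to (6). We prove (ii) in three steps.

**Step 1: decay towards $\Sigma$.** Let $j\ge2$, substitute $b=\cos s$ with $0<s\le1$, and denote $s$-derivatives by dots. With $\rho=\sin^{2+\kappa}s\,\cos^{-3/2}s$, equation (6) becomes
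$$\ddot W-2(\dot\rho/\rho)\dot W+\tilde\lambda^2W=0. \tag{7}$$
Hence $Z=W/\rho$ solves $\ddot Z+(\lambda^2+O(s^{-2}))Z=0$. The amplitude $e=(Z^2+\dot Z^2/\lambda^2)^{1/2}$ satisfies $|\dot e|\le Ce/(\lambda s^2)$. Put $e_j=e(1)$, which is positive by (i). On $[1/\lambda,1]$ we obtain $e\le Ce_j$, and so
$$|W|+|\dot W|/\lambda\le Cs^{2+\kappa}e_j.$$

Since $\dot\rho>0$, the quantity $\tilde\lambda^2W^2+\dot W^2$ is nondecreasing in $s$. Thus $|W|\le C\lambda^{-2-\kappa}e_j$ on $(0,1/\lambda]$. Integrating $(\dot W/\rho^2)^{\cdot}=-\tilde\lambda^2W/\rho^2$ from $s$ to $1/\lambda$ gives $|\dot W|\le Cs\lambda^{-\kappa}e_j$ on this interval. Since $W_j'=-\dot W/\sin s$, the two ranges combine to
$$|W_j(b)|+|W_j'(b)|/\lambda\le C(s+1/\lambda)^{1+\kappa}e_j,\qquad0<s\le1. \tag{8}$$

**Step 2: correction of one degree.** On $\frac12\le s\le1$, variation of constants gives a phase $\phi_j$ such that
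$$W_j=e_j\rho\cos(\lambda s+\phi_j)+O(e_j/\lambda),\qquad bW_j'/\lambda=e_j\rho\cot s\,\sin(\lambda s+\phi_j)+O(e_j/\lambda).$$
Fix a smooth function $0\le\chi\not\equiv0$ supported in $J_0$. Integrate the two displayed functions against $\chi\cos(\lambda s+\phi_j)$ and $\chi\sin(\lambda s+\phi_j)$. The resulting $2\times2$ matrix, divided by $e_j$, tends to a positive diagonal matrix as $j\to\infty$.

On $\operatorname{supp}\chi_r$ we have $s\le Cr$. By (8), for all $j$ beyond some $j_0$ independent of $r$, the equation
$$\int h_{r,j}\mathbf W_j\,db=\int\chi_r\mathbf W_j\,db \tag{9}$$
therefore has a solution
$$h_{r,j}=\chi\,(\alpha_j\cos\lambda_js+\beta_j\sin\lambda_js),\qquad|\alpha_j|+|\beta_j|\le C(r+1/\lambda_j)^{1+\kappa}.$$
For $2\le j\le j_0$, part (i) provides solutions of (9) that are bounded uniformly in $r$.

**Step 3: summation.** Expand $a_r-1=\sum_{j\ge2}a_{r,j}$ in spherical harmonics and put $h_r=\sum h_{r,j}a_{r,j}$. The series converges in $C^\infty$, and (9) gives the asserted identity. The terms with $j\le j_0$ tend to zero uniformly, because $a_{r,j}\to0$.

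Choose $\frac56<\sigma<1+\kappa$, which is possible as $\kappa>-\frac16$. By (A.4), the remaining terms contribute to $\int\max_\theta|h_r|\,db$ at most
$$C\Big(\sum_j\lambda_j^{2\sigma}(r+1/\lambda_j)^{2+2\kappa}\|a_{r,j}\|^2_{L_2}\Big)^{1/2}\le Cr^{1+\kappa}\|a_r\|_{H^\sigma}+C\|a_r-1\|_{H^{\sigma-1-\kappa}}.$$
The first term is $O(r^{1+\kappa-\sigma})$. The second tends to zero, since $L_2$ embeds compactly into $H^{\sigma-1-\kappa}$. □

**Proposition 4.6.** *There are an even polynomial $f>0$, an even function $0<K\in C^\infty(S^6)$, and an even profile $y^0\in C^2(\mathbb R^7\setminus\{0\})$ such that*
$$\widehat{y^0}=|\Xi|^{-4}K(\Xi/|\Xi|)\,\hat\mu_f\qquad\text{on }\mathbb R^7\setminus\{0\}.$$

*Proof.* Apply Lemma 4.4 to a set $J$ containing the supports of $g_1,g_2$ and a neighbourhood of $J_0$. Concentrate $\chi_r$ so close to $1-r^2$ that $\Phi_f<0$ on the support of $\chi_ra_r$. Take $h_r$ from Lemma 4.5. Choose smooth functions $\bar h_r(b)\ge0$, supported in $J$, with $\bar h_r>\max_\theta|h_r|$ on $J_0$ and $\int\bar h_r\to0$. Put
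$$g=(1+t_1)g_1+(1+t_2)g_2-\chi_ra_r+h_r+\bar h_r.$$
By Lemmas 4.3 and 4.5, the condition $T\mathcal Wg=0$ reduces to
$$t_1T\mathcal Wg_1+t_2T\mathcal Wg_2=\int(\chi_r-\bar h_r)\mathbf W_0\,db-\mathbf W_0(1).$$
This determines $t_1,t_2$, and both tend to zero as $r\to0$. By Lemma 4.2, $\mathcal Wg$ converges in $\|\cdot\|_*$ to the profile of Lemma 4.3.

Fix $r$ so small that $\mathcal Wg$ is a profile and $|t_i|<1$. Then $\Phi_f\ne0$ on $\operatorname{supp}g$, and $g\Phi_f\ge0$. By (3), $\widehat{\mathcal Wg}=|\Xi|^{-4}K_1\hat\mu_f$ with $K_1\ge0$ smooth. Moreover $K_1>0$ wherever $|\xi|/|\eta|\in J_0$.

It remains to make the quotient strictly positive. Let $y^*$ be homogeneous of degree $\kappa$ with $\widehat{y^*}=|\Xi|^{-4}\hat\mu_f$ off the origin. Then $\Delta^2y^*=\mu_f$. Away from the origin, $\mu_f$ lies locally in $W^{-1,t}$ for every finite $t$, so $y^*$ is $C^2$ there. The map $f\mapsto Ty^*$ commutes with rotations, so $Ty^*$ is an even polynomial.

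By Lemma 4.5(i) there is a smooth $h^*$, supported in $J_0\times S^2$, with $T\mathcal Wh^*=-Ty^*$. Put $y^0=\mathcal Wg+\varepsilon(y^*+\mathcal Wh^*)$. The corresponding quotient is $K=K_1+\varepsilon(1+K_2)$, where $K_2$ is smooth and supported in $\{K_1>0\}$. For small $\varepsilon>0$, $y^0$ is a profile and $K>0$. □

### 4.5 Passage to a differential operator

Let $\mathcal H^s$ be the even part of $H^s(S^6)$. We identify homogeneous distributions with their restrictions to $S^6$, and write $\mathcal F_a$ for the Fourier transform in degree $a$. Put $\nu=\kappa+\frac32$. By (A.1),
$$\mathcal F_\kappa:\mathcal H^2\to\mathcal H^{-\nu},\qquad\mathcal F_{\kappa-4}:\mathcal H^{-2}\to\mathcal H^{-\nu}$$
are isomorphisms. For even $M\in C^2(S^6)$ define $\mathcal L_M=\mathcal F_{\kappa-4}^{-1}M\mathcal F_\kappa:\mathcal H^2\to\mathcal H^{-2}$. Its norm is at most $C\|M\|_{C^2}$.

Consider the complementarity problem
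$$y\ge0,\qquad\mathcal L_My\ge0,\qquad\langle\mathcal L_My,y\rangle=0. \tag{10}$$
By Proposition 4.6, $y^0$ solves (10) for $M=1/K$. After scaling $y^0$ we may write $K=1+Q_0^2$ with $Q_0>0$ smooth.

**Lemma 4.7.** *There are an integer $d$, a number $\varepsilon>0$, and an even polynomial $Q$ of degree at most $2d$ such that* (10) *has a nonzero solution $y\in\mathcal H^2$ for*
$$\frac1M=1+\varepsilon^2\sum_{\mathfrak m}\mathfrak m^2+Q^2. \tag{11}$$
*The sum runs over all monomials of degrees $2,4,\dots,2d$.*

*Proof.* **Step 1: a Gårding inequality.** Let $\Lambda=(1-\Delta_{S^6})^{-\nu/2}$ and $\hat v=\mathcal F_\kappa v$. By (A.1), $\mathcal F_{\kappa-4}^{-1}\mathcal F_\kappa^{-1}$ equals $(2\pi)^{-7}\Lambda^2$ up to an operator of order $-2\nu-1$. The commutator $[\Lambda,1/K]$ has order $-\nu-1$. Hence
$$\langle\mathcal L_{1/K}v,v\rangle=(2\pi)^{-7}\int_{S^6}K^{-1}|\Lambda\hat v|^2+O(\|v\|_{H^1}\|v\|_{H^2}).$$
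Consequently there are finitely many even spherical harmonics $\varphi_i$, suitably scaled, such that
$$\langle\mathcal L_{1/K}v,v\rangle+\sum_i\langle v,\varphi_i\rangle^2\ge c\|v\|_{H^2}^2,\qquad c>0. \tag{12}$$

**Step 2: variations of the symbol.** For $b\ne1$, $\Phi_f(b,\cdot)$ is a polynomial with mean $\Phi_1(b)\int f>0$. Thus $\mathcal F_\kappa y^0$ is smooth and nonzero on an open set of full measure. Its smooth even multiples include all even test functions on this set, and so are dense in $\mathcal H^{-\nu}$. We can therefore choose even polynomials $Q_i$ for which $\mathcal L_{-2Q_0Q_i/K^2}\,y^0$ is as close to $\varphi_i$ in $\mathcal H^{-2}$ as we wish.

**Step 3: a fixed point.** For even parameters $(R,\tilde Q)$ near $(0,Q_0)$ in $C^2\times C^2$, and $y$ near $y^0$, put
$$Q(y)=\tilde Q+\sum_i\langle y-y^0,\varphi_i\rangle Q_i,\qquad\mathcal A(y)=\mathcal L_{1/(1+R+Q(y)^2)}\,y.$$
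This map is $C^1$ in all variables. Its $y$-derivative at the base point is
$$v\mapsto\mathcal L_{1/K}v+\sum_i\langle v,\varphi_i\rangle\,\mathcal L_{-2Q_0Q_i/K^2}\,y^0.$$
By (12) and Step 2, we can fix the $Q_i$ so that this operator is coercive.

We now use the projection argument of [13]. Let $\Pi$ be the metric projection onto the nonnegative cone of $\mathcal H^2$, and let $\mathcal R:\mathcal H^{-2}\to\mathcal H^2$ be the Riesz map. For small $t>0$ we have $\|I-t\mathcal R\mathcal A'(y)\|\le\vartheta<1$ near the base point. Hence $y\mapsto\Pi(y-t\mathcal R\mathcal A(y))$ is a contraction on a small closed ball about $y^0$ that does not contain $0$. For the base parameters it fixes $y^0$. For all nearby parameters it therefore maps the ball into itself, and its fixed point solves (10) with $1/M=1+R+Q(y)^2$.

Choose a polynomial $\tilde Q$ close to $Q_0$. Let $2d$ bound the degrees of $\tilde Q$ and the $Q_i$, and take $R=\varepsilon^2\sum\mathfrak m^2$ with small $\varepsilon$. □

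**Lemma 4.8.** *For $M$ as in* (11) *there is an operator $A$ satisfying Assumption 2.1(i) whose symbol obeys $|e_1^TA(\Xi)^{-1}|^2=1/M(\Xi)$ on $S^6$.*

*Proof.* Form the row $\pi=(1,(\varepsilon\mathfrak m)_{\mathfrak m},Q)$, with the monomials ordered by degree. On $S^6$, every entry after the first is a combination of earlier entries with quadratic forms as coefficients. For the last entry, use multiples of $|\Xi|^2$. Thus $\pi A_0=e_1^T$ on $S^6$, where $A_0(\Xi)$ is an upper triangular matrix of quadratic forms with diagonal entries $|\Xi|^2$.

Let $D=\operatorname{diag}(1,t,t^2,\dots)$. As $t\to0$, $D^{-1}A_0D$ tends to $|\Xi|^2I$. Hence $A=D(D^{-1}A_0D)D=A_0D^2$ satisfies Assumption 2.1(i) for small $t>0$. Finally, $e_1^TA^{-1}=e_1^TA_0^{-1}=\pi$, and $|\pi|^2=1/M$. □

### 4.6 Proof of Theorem 3.2

First let $n=7$. Take $y$, $M$ and $A$ from the last two lemmas, and put $\mu=\mathcal L_My$. Let $Y$ be the homogeneous extension of degree $\kappa$ of
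$$\mathcal F_\kappa^{-1}\big((A^TA)^{-1}e_1\,\mathcal F_{\kappa-4}\mu\big)\in(\mathcal H^2)^N.$$
Then $Y\in H^2_{loc}(\mathbb R^7)$, and $Y_1=y$ on $S^6$ by Lemma 4.8. Moreover $A^*AY$ is the homogeneous extension of $\mu e_1$. This means that
$$\int AY\cdot A\varphi=\int_0^\infty t^{\kappa+2}\langle\mu,\varphi_1(t\,\cdot)\rangle_{S^6}\,dt \tag{13}$$
for test functions $\varphi$.

The Hardy–Rellich inequalities give $\int_0^\infty t^2\|\varphi(t\,\cdot)\|^2_{H^2(S^6)}dt\le C\|\varphi\|^2_{H^2}$. Hence (13) extends to all compactly supported $\varphi\in H^2$. If $Y_1+\varphi_1\ge0$, then (10) gives, for almost every $t$,
$$\langle\mu,\varphi_1(t\,\cdot)\rangle=\langle\mu,(Y_1+\varphi_1)(t\,\cdot)\rangle\ge0.$$
Thus $Y$ is a local solution.

For $n>7$, add to $A$ the negative Laplacian in the new variables and let $Y$ be independent of them. By Fubini's theorem, $Y$ remains a local solution.

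We now construct the control problem. Lemma 4.1 gives $Y\in H^3_{loc}$. Definition 2.2 gives $A^*AY=\mu e_1$ with $0\le\mu\in H^{-2}_{loc}(\mathbb R^n)$. Testing with $\pm\varepsilon\zeta Y$ shows that $\langle\mu,\zeta Y_1\rangle=0$ for every test function $\zeta$.

Choose $\zeta,\tilde\zeta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=1$ on $B$ and $\tilde\zeta=1$ on $\operatorname{supp}\zeta$. The state $\bar y=\zeta Y-\tilde\zeta e_1$ is feasible for $\psi=-1$. The commutator of $A^*A$ with $\zeta$ has order three, so
$$A^*A\bar y=\zeta\mu e_1+F,\qquad F\in L_2(\Omega),\qquad F=0\text{ in }B.$$
Put $y_d=\bar y+F$. For $\bar y$ and any feasible state $y$, the left hand side of (1) equals
$$\langle\mu,\zeta(y_1-\bar y_1)\rangle=\langle\mu,\zeta(y_1+1)\rangle-\langle\mu,\zeta^2Y_1\rangle\ge0.$$
Hence $\bar y=y_{opt}$. □

### 4.7 The explicit solutions

*Proof of Theorem 3.3.* The symbol of $L$ is a quadratic form in $(|\xi|^2,|\eta|^2)$ with determinant $2m(k+2)(k-m)>0$. It is therefore positive definite. The function $Y$ is $C^2$ off the origin and homogeneous of degree $2-m$. Since $2m<n$, it belongs to $H^2_{loc}$.

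In $\{|x|<|z|\}$ we have
$$Y=|z|^{2-m}-3|x|^2|z|^{-m}+3|x|^4|z|^{-m-2}-|x|^6|z|^{-m-4}.$$
Put $R_0=24|z|^{-m-2}$ and $R_1=24|x|^2|z|^{-m-4}$. Using $\Delta_z|z|^{-a}=a(a-m-4)|z|^{-a-2}$, we find
$$\begin{aligned}
\Delta_x^2Y&=k(k+2)R_0-(k+2)(k+4)R_1,\\
\Delta_x\Delta_zY&=kmR_0-(k+2)(m+2)R_1,\\
\Delta_z^2Y&=m(m-2)R_0-m(m+2)R_1.
\end{aligned}$$
In $LY$, the coefficient of $R_0$ is a multiple of $(m+2)-2m+(m-2)$, and that of $R_1$ is a multiple of $(k+4)-2(k+2)+k$. Both vanish.

With $h=|z|^2-|x|^2$, only the jump of the third derivatives across $\{h=0\}$ remains:
$$LY=\mu:=6|z|^{-m-4}L(\nabla h)\,\delta_0(h)\ge0.$$
Here $L(\nabla h)$ is the symbol evaluated at $\nabla h$. The identity holds across the origin as well, because both sides are homogeneous of degree $-2-m>-n$.

Let $\zeta$ be a test function. Cutting off shrinking balls about the origin approximates $\zeta Y$ in $H^2$ by $C^2$ functions that vanish on the cone. Hence $\langle\mu,\zeta Y\rangle=0$. If $Y+\varphi\ge0$, choose $\zeta\ge0$ equal to one on $\operatorname{supp}\varphi$. Then $\langle\mu,\varphi\rangle=\langle\mu,\zeta(Y+\varphi)\rangle\ge0$. □

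*Proof of Theorem 3.4.* Take $m=3$ and $k=n-9$, so that $Y$ has degree $-1$. Completing the square gives $L=c^2\Delta^2+P^2$, where $c>0$ and $P$ is a real combination of $\Delta_x$ and $\Delta_z$. The operator
$$A=\begin{pmatrix}-c\Delta&P\\-P&-c\Delta\end{pmatrix}$$
satisfies Assumption 2.1(i), and $A^*A=\operatorname{diag}(L,L)$.

**Step 1: localization with a smooth error.** Let $\zeta\ge0$ be a radial cutoff function between $B_1$ and $B_2$. We construct $0\le v\in H^2$, compactly supported in $B_3$, such that
$$v=Y\text{ near }0,\qquad Lv-\zeta\mu\in C_c^\infty(B_3),\qquad\langle\zeta\mu,v\rangle=0. \tag{14}$$

Let $\Gamma$ be the fundamental solution of $L$ of degree $4-n$, and put $V=\Gamma*(\zeta\mu)$. This function depends only on $|x|$ and $|z|$. It is $C^2$ off the origin, since $\nabla^2\Gamma=O(|X|^{2-n})$ is weakly singular on hypersurfaces. Scaling gives
$$V(tX)=t^{-1}\big(\Gamma*(\zeta(t\,\cdot)\mu)\big)(X),$$
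so $V$ and $\nabla V$ are $C^\infty$ along open rays. By ellipticity, $V-Y$ is smooth in $B_1$. Subtracting a radial cutoff of $V-Y$, we may assume that $V=Y$ in $B_{1/2}$.

Put $\varrho=|X|$ and $s=h/\varrho^2$. The Taylor polynomial $c_0(\varrho)+c_1(\varrho)s$ of $V$ at $s=0$ is smooth on $\mathbb R^n$ and vanishes in $B_{1/2}$. After subtracting it, $V$ vanishes on the cone and $V\ge-Cs^2$ for $\frac12\le\varrho\le3$. Add $C\zeta_1(\varrho)s^2$, where $\zeta_1\ge0$ is smooth, zero near $0$, and one for $\varrho\ge\frac12$. Then multiply by a cutoff function between $B_{5/2}$ and $B_3$.

Since $V$ is smooth outside $\overline B_2$, the resulting function $v\ge0$ has the first two properties in (14). The third follows as in the preceding proof.

**Step 2: superposition.** Choose an open set $O$ with $E\subset O\Subset\Omega$. Since $E$ is nowhere dense, we can inductively choose disjoint closed balls in $O\setminus E$ whose centres accumulate at every point of $E$. In the $i$-th ball place a rescaled positive multiple $v^i$ of $v$, so that $Lv^i=\mu^i+F^i$ as in (14). Choose the multiples so small that $\bar v=\sum v^i$ converges in $H^2$ and $F=\sum F^i$ converges in $C^\infty$.

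Solving two Dirichlet problems yields $g\in C^\infty(\overline\Omega;\mathbb R^2)$ with $A^*Ag=-Fe_1$ and $g=Ag=0$ on $\partial\Omega$. Let $\zeta_0\ge0$ be smooth, zero on $O$, and one near $\partial\Omega$. Put
$$\bar y=\bar ve_1+g,\qquad\psi=g_1-\zeta_0.$$
Then $\psi=-1$ on $\partial\Omega$, and $\bar y$ is feasible. For every feasible $y$,
$$\int A\bar y\cdot A(y-\bar y)=\sum_i\langle\mu^i,y_1-\bar y_1\rangle=\sum_i\langle\mu^i,y_1-\psi\rangle\ge0.$$
Thus $\bar y$ is optimal. It is essentially unbounded near each centre. □

## 5 Relation to known results

**Multiplier theory.** Problem (P) fits the two frameworks of [16], with full control space $L_2$, dense restricted control space $L_t$ for some finite $t>\max(2,n/2)$, and restricted state space $C_0(\Omega)$. Section 5.3 of [16] allows for unbounded optimal states without exhibiting one. In the example of its Section 5.4, density fails and the optimal state is zero. Theorems 3.2 and 3.4 give minimizers outside the restricted spaces while the Slater and density conditions both hold. No sequence of bounded discrete states can converge uniformly to these optimal states, which confirms a concern raised in the outlook of [16].

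**Regularity theory.** For the biharmonic obstacle problem, $H^3$ and $C^{1,1}$ regularity are due to Frehse [7, 8]. Further results are in [2, 17] and the survey [5], and their counterparts for control of scalar equations are in [4, 1]. The pointwise estimates rest on potential theory with positive kernels. Related results for systems under convex constraints are in [9, 12]. We are not aware of an earlier published example of a discontinuous solution for a scalar fourth order elliptic operator with constant coefficients and a smooth obstacle.

**Counterexamples.** The closest negative results we know are those of Maz'ya and Nazarov [14] and of Grunau, Romani and Sweers [10]. They show that fundamental solutions of fourth order operators can change sign, using operators of the same form as our $L$ with a one-dimensional second variable. This obstructs the classical proof, but does not by itself produce a singular solution of the obstacle problem. The strategy of prescribing a homogeneous singularity and then finding the equation is familiar from De Giorgi [6] and from Šverák and Yan [19]. Their singularities come from discontinuous coefficients or a nonlinear equation, whereas ours come from the inequality constraint.

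## 6 Conclusion and Outlook

For distributed $L_2$-control of strongly elliptic systems with constant coefficients and one smooth state bound, interior continuity of the optimal state is guaranteed exactly when $n\le6$.

Several questions remain. The number of equations in Theorem 3.2 is not explicit, and its target is only known to lie in $L_2$. We have obtained unbounded states with two equations and globally smooth data only for $n\ge13$. For scalar fourth order operators, our discontinuous solutions start in dimension eleven, and we do not know the smallest possible dimension. Boundary control and parabolic equations, which are also discussed in [16], are not treated here.

## References

[1] S.C. Brenner. Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141, 2020.

[2] L.A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa (4)*, 6:151–184, 1979.

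[3] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[4] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[5] D. Danielli and A. Haj Ali. A survey on obstacle-type problems for fourth order elliptic operators. arXiv:2211.09311, 2022.

[6] E. De Giorgi. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital. (4)*, 1:135–137, 1968.

[7] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[8] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

[9] M. Fuchs. Ein Regularitätssatz für ein lineares System von Variationsungleichungen mit einer Halbraumnebenbedingung. *Z. Anal. Anwendungen*, 5:47–57, 1986.

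[10] H.-C. Grunau, G. Romani, and G. Sweers. Differences between fundamental solutions of general higher order elliptic operators and of products of second order operators. arXiv:1902.06503.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 2nd edition, 1990.

[12] J. Liang. Regularity of solutions for arbitrary order variational inequalities with general convex sets. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 14:719–758, 1997.

[13] J.-L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

[14] V.G. Maz'ya and S.A. Nazarov. The vertex of a cone can be nonregular in the Wiener sense for a fourth-order elliptic equation. *Math. Notes*, 39:14–16, 1986.

[15] G. Mockenhaupt, A. Seeger, and C.D. Sogge. Local smoothing of Fourier integral operators and Carleson–Sjölin estimates. *J. Amer. Math. Soc.*, 6:65–130, 1993.

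[16] A. Schiela. State constrained optimal control problems with states of low regularity. ZIB-Report 08-24, 2008; *SIAM J. Control Optim.*, 48:2407–2432, 2009. Section numbers refer to the report.

[17] B. Schild. A regularity result for polyharmonic variational inequalities with thin obstacles. *Ann. Scuola Norm. Sup. Pisa (4)*, 11:87–122, 1984.

[18] E.M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press, 1971.

[19] V. Šverák and X. Yan. Non-Lipschitz minimizers of smooth uniformly convex functionals. *Proc. Natl. Acad. Sci. USA*, 99:15269–15276, 2002.

[20] G.N. Watson. *A Treatise on the Theory of Bessel Functions.* Cambridge University Press, 2nd edition, 1944.

[21] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.

## A Tools from harmonic analysis

### A.1 Homogeneous distributions

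We use the convention $\hat\varphi(\Xi)=\int e^{-iX\cdot\Xi}\varphi\,dX$. For $a\notin\mathbb Z$, every distribution on $S^{n-1}$ has a unique extension to $\mathbb R^n$ that is homogeneous of degree $a$. The Fourier transform maps degree $a$ bijectively to degree $-n-a$ [11, Sections 3.2 and 7.1]. The induced operator $\mathcal F_a$ on the sphere multiplies harmonics of even degree $j$ by
$$(-1)^{j/2}\,2^{a+n}\pi^{n/2}\frac{\Gamma(\frac{j+n+a}2)}{\Gamma(\frac{j-a}2)}=(-1)^{j/2}(2\pi)^{n/2}j^{a+n/2}\big(1+O(1/j)\big). \tag{A.1}$$
This is Bochner's formula [18, Chapter IV], continued analytically in $a$. None of these factors vanishes.

For $-1<\alpha<0$ we have, in the sense of distributions,
$$|\tau|^\alpha=c_\alpha\int_0^\infty t^{-\alpha-1}\cos(t\tau)\,dt,\qquad c_\alpha>0. \tag{A.2}$$

### A.2 Bessel integrals

For $k\ge2$ let $\Theta_k(t)$ be the mean of $\cos(t\omega_1)$ over $S^{k-1}$. Then $\Theta_k'(t)=-\frac tk\Theta_{k+2}(t)$. For $t\ge1$, $\Theta_k(t)$ is the real part of $e^{it}$ times a symbol of order $-(k-1)/2$.

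**Lemma A.1.** *Let $k,l\ge2$ and $0<\gamma<\min(k,l)$. For $p,q>0$ with $p\ne q$,*
$$I_{k,l}^\gamma(p,q):=\int_0^\infty t^{\gamma-1}\Theta_k(pt)\Theta_l(qt)\,dt>0.$$
*If in addition $\gamma<\frac{k+l}2-1$, the integral converges absolutely and is positive for $p=q$ as well.*

*Proof.* For $p<q$, the Weber–Schafheitlin formula [20, Section 13.4] reads
$$I_{k,l}^\gamma(p,q)=\frac{2^{\gamma-1}\Gamma(\frac l2)\Gamma(\frac\gamma2)}{\Gamma(\frac{l-\gamma}2)}\,q^{-\gamma}\,{}_2F_1\Big(\frac\gamma2,\frac{\gamma-l}2+1;\frac k2;\frac{p^2}{q^2}\Big). \tag{A.3}$$
With $s=p^2/q^2$, Euler's transformation turns the last factor into
$$(1-s)^{\frac{k+l}2-\gamma-1}\,{}_2F_1\Big(\frac{k-\gamma}2,\frac{k+l-\gamma}2-1;\frac k2;s\Big).$$
This series has positive coefficients. The case $q<p$ is symmetric. Under the additional assumption, the decay of $\Theta_k$ and $\Theta_l$ gives absolute convergence and continuity. Gauss's formula for ${}_2F_1$ at $s=1$ then gives a quotient of Gamma functions with positive arguments. □

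**Lemma A.2.** *For $-1<\alpha<0$ let $G_\alpha(\tau)=\int_{S^3}|\tau+\omega_1|^\alpha d\omega$. This function is smooth off $\pm1$. If $\beta=\alpha+\frac32-m<0$, then on bounded sets*
$$|G_\alpha^{(m)}(\tau)|\le C\big||\tau|-1\big|^\beta.$$
*If $\beta>-1$, the $m$-th distributional derivative is locally integrable. Moreover $G_\alpha''(\tau)\ge c(\tau-1)^{\alpha-1/2}$ for $1<\tau<2$, with $c>0$.*

*Proof.* By (A.2), $G_\alpha(\tau)=c_\alpha\int_0^\infty t^{-\alpha-1}\Theta_4(t)\cos(t\tau)\,dt$. Up to a smooth function, $G_\alpha^{(m)}$ is thus a sum of Fourier transforms, centred at $\pm1$, of symbols of order $-1-\beta$. The upper bounds and the integrability follow by splitting at $t=\big||\tau|-1\big|^{-1}$ and integrating the outer part by parts.

For $\tau>1$ we have
$$G_\alpha''(\tau)=\frac{2\alpha(\alpha-1)}\pi\int_{-1}^1(\tau-s)^{\alpha-2}\sqrt{1-s^2}\,ds.$$
Restricting the integral to $1-s<\tau-1$ gives the lower bound. □

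### A.3 A Strichartz estimate

On a compact surface, the Strichartz estimate for the wave equation [15] states that $e^{\pm is\sqrt{-\Delta}}$ maps $H^{1/2}$ boundedly into $L_6$ of space-time for $0\le s\le1$. Since $W^{t,6}(S^2)\subset C(S^2)$ for $t>\frac13$, it follows that
$$\int_0^1\big\|e^{\pm is\sqrt{-\Delta}}a\big\|_{C(S^2)}\,ds\le C_\sigma\|a\|_{H^\sigma(S^2)}\qquad\text{for }\sigma>\tfrac56. \tag{A.4}$$
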